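# Antichains and the Minimax Sample Size for Learning Hierarchical Cognitive Diagnosis Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Cognitive Diagnosis Models (CDMs) explain test responses by binary attributes, some of which are prerequisites of others. Ma, Ouyang and Xu (2023) showed that the latent structure of such a model can be learned consistently under three conditions on an indicator matrix. This paper studies how many subjects those conditions can require. We also assume that items are monotone, that distinct response probabilities of an item differ by at least $\Delta\le 0.1$, and that each of the $M$ latent classes has proportion at least $1/(2M)$.

The answer depends on $W$, the largest number of pairwise incomparable attribute profiles. For every hierarchy with $W\ge3$, there are tests of $3M$ general (GDINA) items on which every estimator needs $(1/\Delta)^{\Omega(W)}$ subjects to learn the item parameters or their equality constraints. Conversely, $(1/\Delta)^{O(\min\{M,\,W^2\log^3M\})}$ subjects suffice at this test length. For $K$ unrelated attributes and a suitable test length of order $2^K/\sqrt K$, the logarithm of the minimax sample size is $2^KK^{-1/2}\log(1/\Delta)$ up to a factor $O(\log K)$. On tests of exponential length, deciding a single prerequisite relation can also require a sample size doubly exponential in $K$, even when the $Q$-matrix is known.

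## 1 Introduction

Cognitive Diagnosis Models (CDMs) classify subjects according to the skills or symptoms, called attributes, that they possess. A $Q$-matrix records the attributes on which each item depends. The form of that dependence may be conjunctive as in the DINA model (Junker and Sijtsma, 2001), disjunctive as in the DINO model (Templin and Henson, 2006), or general as in the GDINA model (de la Torre, 2011). In a hierarchical CDM (Templin and Bradshaw, 2014), prerequisite relations exclude some attribute profiles from the population.

Ma, Ouyang and Xu (2023) proposed to learn these structures by penalizing an unrestricted latent class model. Their Theorem 3 gives consistency for the number of classes, the item parameters and the equalities among those parameters. It rests on identifiability conditions taken from Gu and Xu (2019). Because the model is held fixed as the sample grows, the theorem does not indicate how the necessary sample size depends on the hierarchy. One would hope for a polynomial bound when no class is rare and every item discriminates well.

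Related work on CDMs has sharpened the identifiability conditions for DINA-based hierarchies (Gu and Xu, 2023) and removed the need for single-attribute items (Lin and Xu, 2026). These results concern the population distribution. The closest finite-sample results that we know are for mixtures of $M$ product distributions. Rabani, Schulman and Swamy (2014) proved an exponential lower bound. Gordon et al. (2024) proved bounds of $(1/(M\zeta))^{\Omega(M)}$ and $(1/\zeta)^{O(M)}$ for items that separate every two classes by $\zeta$. This forces $\zeta\le1/(M-1)$, so their hard examples have vanishing gaps between response probabilities. Those examples are also not required to be monotone in an attribute hierarchy.

In this paper, we keep the gap fixed and show that the difficulty comes from large antichains of attribute profiles. For monotone models with gap $\Delta$ and no rare class that satisfy the conditions of Ma et al. (2023), we prove three results:

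1. For every hierarchy, the worst-case sample size for learning the item parameters is at least exponential in the size $W$ of the largest antichain.
2. On long tests, the sample size for deciding one prerequisite can be doubly exponential in the number of attributes.
3. A sample size polynomial in the test length and exponential in $W^2\log^3M$ always suffices. A second upper bound nearly matches the first result when the attributes are unrelated.

The lower bounds apply to all estimators, so no choice of penalty or tuning parameters avoids them.

Section 2 gives the model setup and Section 3 states the bounds. Section 4 constructs the hard tests, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 Hierarchical Cognitive Diagnosis Models

A hierarchy $\mathcal E$ is an acyclic set of relations $k\to l$ among $K\ge1$ attributes. It permits the profiles
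$$\mathcal A=\{\alpha\in\{0,1\}^K:\ \alpha_k\ge\alpha_l\text{ whenever }k\to l\}.$$
We order profiles coordinatewise by $\preceq$. An *antichain* is a set of pairwise incomparable profiles. Let $M=|\mathcal A|$, and let the *width* $W$ be the size of the largest antichain in $\mathcal A$.

Given $\alpha$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with means $\theta_{j,\alpha}$. We write $P_\alpha$ for their joint law and $E_\alpha$ for expectation under it. The data are $N$ independent draws from
$$\mu=\sum_{\alpha\in\mathcal A}\pi_\alpha P_\alpha .$$
The item parameters are defined on all of $\{0,1\}^K$, and $q_{j,k}=1$ when $\theta_{j,\alpha}$ depends on $\alpha_k$. As in the GDINA model, no further functional form is imposed. The *tie set*
$$S^0=\{(j,\alpha,\alpha'):\ \alpha,\alpha'\in\mathcal A,\ \theta_{j,\alpha}=\theta_{j,\alpha'}\}$$
is the constraint structure estimated by Ma et al. (2023). Recovery of $S^0$ or of $\Theta=(\theta_{j,\alpha})$ is always understood up to relabeling of the classes.

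**Example 1 (Widths).** A linear hierarchy has $M=K+1$ and $W=1$. Two unrelated linear hierarchies of length $K/2$ have $M=(K/2+1)^2$ and $W=K/2+1$. The empty hierarchy has $M=2^K$ and, by Sperner's theorem, $W=\binom K{\lfloor K/2\rfloor}\asymp2^K/\sqrt K$.

### 2.2 Identifiability and Regularity Conditions

Following Ma et al. (2023), let $\Gamma_{j,\alpha}=1$ if $\theta_{j,\alpha}$ is the largest parameter of item $j$, and let $\Gamma_{j,\alpha}=0$ otherwise. The matrix $\Gamma$ has a column for each of the $2^K$ profiles. For an item set $S$, write $\alpha\preceq_S\alpha'$ if $\Gamma_{j,\alpha}\le\Gamma_{j,\alpha'}$ for all $j\in S$. We say that $S$ *separates* two profiles if their columns differ on $S$.

The identifiability conditions in their Theorem 1 ask for a partition of the items into $S_1,S_2,S_3$ such that:

1. Each of $S_1$ and $S_2$ separates every two profiles of $\mathcal A$, and $\preceq_{S_1}$ and $\preceq_{S_2}$ agree on $\mathcal A$.
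2. $S_3$ separates every two distinct profiles of $\mathcal A$ that are comparable under $\preceq_{S_1}$.
3. No profile outside $\mathcal A$ has the same column of $\Gamma$ as a profile in $\mathcal A$.

**Definition 1 ($\Delta$-regularity).** Let $0<\Delta\le0.1$. A hierarchical CDM is *$\Delta$-regular* if it satisfies Conditions (1)–(3) and the following:

4. $\theta_{j,\alpha}\le\theta_{j,\alpha'}$ whenever $\alpha\preceq\alpha'$.
5. Any two unequal parameters of the same item differ by at least $\Delta$.
6. $\pi_\alpha\ge1/(2M)$ for all $\alpha\in\mathcal A$.

Condition (4) is the usual monotonicity assumption. Conditions (5) and (6) exclude models that are hard to learn merely because an effect is small or a class is rare. Below, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_1$ is the $\ell_1$ norm over response patterns.

## 3 Sample Size Bounds

### 3.1 Motivation and Key Idea

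Condition (2) allows every item of $S_3$ to be constant on an antichain. The classes of that antichain must then be distinguished by $S_1$ and $S_2$ alone. Two observations show how this can nearly fail.

Put $\theta^-=0.1$, $\theta^0=0.9-\Delta$ and $\theta^+=0.9$, and let $B_-,B_0,B_+$ be the corresponding Bernoulli laws. With $r=\Delta/0.8\le1/8$, we have $B_0=(1-r)B_++rB_-$.

- **Splitting a class.** Apply this identity to $n$ items in turn, beginning with the last. This gives
$$B_0^{\otimes n}=\sum_{i=1}^n(1-r)r^{n-i}A_{i,n}+r^nB_-^{\otimes n},\qquad A_{i,n}=B_0^{\otimes(i-1)}\otimes B_+\otimes B_-^{\otimes(n-i)}.\tag{1}$$
Each $A_{i,n}$ reaches the top level on a different item, so these laws have incomparable indicator columns. Yet $B_0^{\otimes n}$ is a mixture of them up to an exponentially small error.

- **Merging a piece into another class.** A mixture of two product laws that differ on only one item is again a product law.

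We use (1) on $S_1$ to break a class into pieces. We design $S_2$ so that each piece differs from an existing class on one item, and can be merged into it. The top level of every item stays fixed, so the classes outside the antichain are unchanged.

### 3.2 Theoretical Results

We begin with the item parameters and their ties.

**Theorem 1 (item parameters).** *Let $\mathcal E$ be any hierarchy with $W\ge3$, let $0<\Delta\le0.1$, and let $J\ge3M$. There are two $\Delta$-regular models with hierarchy $\mathcal E$, $J$ items and the same $\Gamma$, with the following properties. One item takes the values $\{0.1,0.5,0.9\}$ on $\mathcal A$ in the first model and $\{0.1,0.9\}$ in the second. Any procedure that identifies the true model with probability at least $3/4$ under each of them needs*
$$N\ \ge\ \frac M2\Big(\frac{0.8}{\Delta}\Big)^{\lfloor(W-1)/2\rfloor}.$$
*The same bound therefore holds for recovering $S^0$, and for estimating $\Theta$ with entrywise error below $0.2$. If $\mathcal E$ is empty, $J\ge8W$ suffices.*

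The next result concerns the hierarchy itself. Let $\mathcal E_0=\{1\to k:2\le k\le K\}$, which is the "unstructured" hierarchy of Ma et al. (2023). Let $\mathcal E_1=\mathcal E_0\setminus\{1\to2\}$.

**Theorem 2 (one prerequisite).** *Let $K\ge4$, $0<\Delta\le0.1$, $M=2^{K-1}+2$ and $J\ge3M$. There are $\Delta$-regular models with $J$ items and hierarchies $\mathcal E_0$ and $\mathcal E_1$ that have the same $Q$-matrix, the same $\Gamma$ and the same equalities among item parameters on $\{0,1\}^K$. Any procedure that decides whether $1\to2$ holds, correctly with probability at least $3/4$ under each model, needs*
$$N\ \ge\ \frac M5\Big(\frac{0.8}\Delta\Big)^{n},\qquad n=\Bigg\lfloor\sqrt{\tfrac12\tbinom{K-2}{\lfloor(K-2)/2\rfloor}}\Bigg\rfloor\asymp\frac{2^{K/2}}{K^{1/4}}.$$
*The same bound holds for selecting the number of classes, which is $M-1$ or $M$.*

**Example 2.** Take $\Delta=0.1$. With six unrelated attributes and 160 items, Theorem 1 gives $N\ge2^{32}$. With twelve attributes, Theorem 2 gives $N>3\times10^{12}$.

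**Remark 1.** All item parameters in these models lie in $[0.1,0.9]$. The log-likelihood ratio in Assumption 1 of Ma et al. (2023) is at most that of the saturated multinomial model against the truth, which is $O_p(1)$. The models thus satisfy that assumption with its most favorable exponent, $\delta=1$.

For the converse, let $s=\min\{J,M\}$ and define
$$L_1=s\log\frac{eM}{s\Delta},\qquad L_2=W(\log M)^2\Big(W\log\frac1\Delta+\log M\Big),\qquad L=\min\{L_1,L_2\}.$$

**Theorem 3 (upper bound).**

*(a) Let $\mu$ come from a $\Delta$-regular model with $J$ items, $M$ classes and width $W$. Let $\mu'$ come from any latent class model with at most $M$ classes. If $\varepsilon=\|\mu-\mu'\|_1\le e^{-CL}$, then the second model has exactly $M$ classes. After relabeling, its proportions and item parameters are within $e^{CL}\varepsilon$ of those of the first.*

*(b) Given $J,M,W,\Delta$ and $N\ge J^2e^{CL}$, there is an estimator with the following property. In every $\Delta$-regular model with $J$ items, at most $M$ classes and width at most $W$, with probability at least $3/4$ it recovers the number of classes, $S^0$ and the columns of $\Gamma$ on $\mathcal A$, and it estimates $\Theta$ on $\mathcal A$ within $\Delta/3$. If the full matrix $\Gamma$ is supplied, it also recovers $\mathcal A$, and hence the prerequisite relations.*

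Let $N^*(\mathcal E,J,\Delta)$ be the least $N$ at which some estimator recovers $S^0$ with probability at least $3/4$ in every $\Delta$-regular model with hierarchy $\mathcal E$ and $J$ items.

**Corollary 1 (minimax sample size).** *Let $0<\Delta\le0.1$. For every hierarchy with $W\ge3$,*
$$cW\log\frac1\Delta\ \le\ \log N^*(\mathcal E,3M,\Delta)\ \le\ C\min\{M,\ W^2\log^3M\}\log\frac1\Delta .$$
*For the empty hierarchy on $K\ge3$ attributes,*
$$c\,\frac{2^K}{\sqrt K}\log\frac1\Delta\ \le\ \log N^*(\varnothing,8W,\Delta)\ \le\ C\,\frac{2^K}{\sqrt K}\log\frac K\Delta .$$

For fixed $\Delta$ and $J=3M$, a sequence of hierarchies therefore has $N^*$ quasi-polynomial in $M$ exactly when its width is polylogarithmic in $M$. One linear hierarchy has this property. Two unrelated linear hierarchies already require $e^{\Omega(K)}$ subjects, although they have only $O(K^2)$ classes. For the empty hierarchy, the bounds on $\log N^*$ match up to a constant factor when $\Delta\le1/K$.

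**Remark 2.** The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan (2014) also converts closeness of distributions into closeness of parameters. It takes singular value bounds as hypotheses and requires each factor to have Kruskal rank at least two. Under Condition (2), the factor for $S_3$ may have identical columns. The main step in Theorem 3 is to derive the conditioning from the width, which Lemma 5 does by a determinant argument.

## 4 Construction of the Tests

### 4.1 Items Outside the Antichain

Fix an antichain $\mathcal B\subset\mathcal A$ with at least three members. Let $\mathcal A^+$ be the set of profiles in $\mathcal A$ strictly above some member of $\mathcal B$, and let $\mathcal A^-=\mathcal A\setminus(\mathcal B\cup\mathcal A^+)$. We first define all items on $\mathcal A$.

The *frame* has one DINA item with $q$-vector $\alpha$ for each $\alpha\in\mathcal A^+$, and one DINO item with $q$-vector $\mathbf 1-\alpha$ for each $\alpha\in\mathcal A^-$. These items have levels $\theta^-$ and $\theta^+$. Each of $S_1,S_2,S_3$ receives a copy of the frame. To lengthen the test, we repeat frame items in $S_3$.

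### 4.2 Items on the Antichain

Choose $\alpha^*\in\mathcal B$, and call the other members of $\mathcal B$ *receivers*. Divide the receivers into groups $1,\dots,m$. Divide each group into a first and a second ordered list, each of length at least $n\ge1$.

We add the *special* items in Table 1. There is one item $a_\beta$ and one item $b_\beta$ for each receiver $\beta$, one item $y_g$ for each group $g$, and one item $z$. Every special item equals $\theta^-$ on $\mathcal A^-$ and $\theta^+$ on $\mathcal A^+$.

| Item | Set | Value at $\alpha^*$ | Value at a receiver $\gamma$ |
|---|---|---|---|
| $a_\beta$ | $S_1$ | $\theta^0$ | $\theta^+$ if $\gamma=\beta$; $\theta^-$ if $\gamma$ precedes $\beta$ in the same list; otherwise $\theta^0$ |
| $z$ | $S_1$ | $\theta^+$ | $\theta^0$ if $\gamma$ is in a first list; $\theta^-$ if in a second list |
| $b_\beta$ | $S_2$ | $\theta^+$ | $\phi_\beta$ if $\gamma=\beta$; otherwise $\theta^+$ |
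| $y_g$ | $S_2$ | $\psi$ | $\theta^-$, $\theta^+$ or $\theta^0$ as the group of $\gamma$ is less than, equal to or greater than $g$ |

*Table 1: Special items. The adjustable values are $\phi_\beta\in[0.2,0.8]$ and $\psi\in\{\theta^-,0.5,\theta^0\}$.*

Before any lengthening, the test has $3(M-|\mathcal B|)+2|\mathcal B|+m-1\le3M$ items.

It remains to define the items outside $\mathcal A$, which does not affect $\mu$. The set $\mathcal A$ contains $\mathbf 0$ and $\mathbf 1$ and is closed under coordinatewise minima and maxima. Each $\gamma\in\{0,1\}^K$ therefore has a largest permitted profile $\gamma^\downarrow\preceq\gamma$ and a smallest permitted profile $\gamma^\uparrow\succeq\gamma$. We set $\theta_{j,\gamma}=\theta_{j,\gamma^\downarrow}$ for $j\in S_1$, and $\theta_{j,\gamma}=\theta_{j,\gamma^\uparrow}$ for all other items.

## 5 Discussion

Under its own identifiability conditions, the consistency theorem of Ma et al. (2023) cannot be strengthened to a polynomial sample size guarantee, even with fixed gaps and no rare classes. The obstacle is that Condition (2) asks nothing of $S_3$ on an antichain. Adding any number of further frame items leaves our lower bounds unchanged.

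These are worst-case results. The doubly exponential examples use long tests whose items depend on many attributes. They give no lower bound for designs that must contain identity submatrices or consist only of DINA items. The estimator in Theorem 3 searches a finite net. We do not claim that it is computationally efficient, or that the penalized EM algorithm attains its sample size.

Two gaps remain open. For a general hierarchy, the exponent lies between $W$ and $W^2$ up to logarithmic factors. For deciding one prerequisite, Theorem 2 gives an exponent of order $\sqrt W$, and we have no matching upper bound.

---

# Supplementary Material

## S1 Proofs for Theorems 1 and 2

We use Le Cam's two-point argument. If a procedure distinguishes $\mu$ from $\mu'$ with probability at least $3/4$ under each, then
$$1\le\|\mu^{\otimes N}-\mu'^{\otimes N}\|_1\le N\|\mu-\mu'\|_1.\tag{2}$$

**Lemma 1.** *For all values of $\phi_\beta$ and $\psi$ allowed in Table 1, the test of Section 4 satisfies Conditions (1)–(5). Its matrix $\Gamma$ does not depend on those values.*

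*Proof.* Condition (5) and the last claim follow from the listed values.

The sets $\mathcal A^+$ and $\mathcal B\cup\mathcal A^+$ are upward closed in $\mathcal A$. Thus $\alpha\prec\alpha'$ implies $\alpha\in\mathcal A^-$ or $\alpha'\in\mathcal A^+$, and the special items are monotone on $\mathcal A$. The frame items and the maps $\gamma\mapsto\gamma^\downarrow,\gamma^\uparrow$ are also monotone. This gives Condition (4).

The frame has two properties:

- (F1) Its DINA indicators equal 0 on $\mathcal A^-\cup\mathcal B$, and its DINO indicators equal 1 on $\mathcal B\cup\mathcal A^+$.
- (F2) It separates any two distinct profiles of $\mathcal A$ that are not both in $\mathcal B$.

Property (F1) follows from upward closure. For (F2), suppose that at least one of the two profiles is in $\mathcal A^+$. One of them then lies in $\mathcal A^+$ and is not below the other, so its DINA item separates them. The argument for $\mathcal A^-$ uses DINO items in the same way.

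Consider distinct $\alpha,\alpha'\in\mathcal A$, not both in $\mathcal B$, with $\alpha$ below $\alpha'$ in the order given by the frame. By (F1) and (F2), either $\alpha\in\mathcal A^-$ or $\alpha'\in\mathcal A^+$. Hence $\Gamma_{j,\alpha}\le\Gamma_{j,\alpha'}$ for every special item. On pairs not contained in $\mathcal B$, both $\preceq_{S_1}$ and $\preceq_{S_2}$ therefore equal the frame order, and $S_3$ separates these pairs.

Two members of $\mathcal B$ are incomparable on $S_1$, because the indicators of $z$ and the $a_\beta$ form an identity matrix on $\mathcal B$. They are also incomparable on $S_2$. For two receivers $\beta,\gamma$, use $b_\beta$ and $b_\gamma$. For $\alpha^*$ and a receiver $\beta$ in group $g$, use $b_\beta$ and $y_g$. This proves Conditions (1) and (2).

Finally, suppose that $\gamma$ has the same column as some $\alpha\in\mathcal A$. Then $S_1$ gives $\gamma^\downarrow=\alpha$ and $S_2$ gives $\gamma^\uparrow=\alpha$. Hence $\gamma=\alpha$, which proves Condition (3). ∎

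The *base model* has $\pi_\alpha=1/M$ for all $\alpha\in\mathcal A$ and $\phi_\beta=0.5$ for all receivers. Let $H_g$ be the product law obtained from $P_{\alpha^*}$ by giving the items $y_1,\dots,y_m$ the law $A_{g,m}$.

The weights $\omega_{i,k}=(1-r)r^{k-i}/(1-r^k)$, for $1\le i\le k$, are positive and sum to one. By (1),
$$\Big\|B_0^{\otimes k}-\sum_{i=1}^k\omega_{i,k}A_{i,k}\Big\|_1\le2r^k.\tag{3}$$

**Lemma 2.** *Let $w_1,\dots,w_m\in[0,1]$ and $w=\sum_gw_g$. There are values $\phi'_\beta\in[0.2,0.8]$ and proportions $\pi'_\beta\ge6/(7M)$ for the receivers, with resulting laws $P'_\beta$, such that $\sum_\beta(\pi'_\beta-1/M)=w/M$ and*
$$\Big\|\sum_\beta\pi'_\beta P'_\beta-\frac1M\sum_\beta P_\beta-\frac1M\sum_gw_gH_g\Big\|_1\le\frac{3wr^n}M .$$

*Proof.* We have $B_+=\kappa_1B_0+\kappa_2B_-$, where $\kappa_1=1/(1-r)$ and $\kappa_2=-r/(1-r)$. Let $\beta$ be the $i$th member of list $t\in\{1,2\}$ in group $g$, and let $k\ge n$ be the length of that list. Put $\lambda_\beta=\kappa_t\omega_{i,k}$. These numbers lie in $[-1/7,8/7]$ and sum to one over each group.

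Let $\bar P_\beta$ be $P_\beta$ with the parameter of item $b_\beta$ raised to $\theta^+$. By (F1) and Table 1, $\bar P_\beta$ differs from $H_g$ in only two places:

- On the $a$-items of its own list, it has law $A_{i,k}$ in place of $B_0^{\otimes k}$.
- On $z$, it has law $B_0$ (if $t=1$) or $B_-$ (if $t=2$) in place of $B_+$.

Expand the $z$-factor of $H_g$ as $\kappa_1B_0+\kappa_2B_-$. In the $t$th term, apply (3) to the $a$-items of list $t$. This gives
$$\Big\|H_g-\sum_{\beta\text{ in group }g}\lambda_\beta\bar P_\beta\Big\|_1\le2(|\kappa_1|+|\kappa_2|)r^n\le3r^n.\tag{4}$$

Put $x_\beta=w_g\lambda_\beta\in[-1/7,8/7]$. Since $P_\beta$ and $\bar P_\beta$ differ on one item,
$$P_\beta+x_\beta\bar P_\beta=(1+x_\beta)P'_\beta,\qquad\text{where }\ \phi'_\beta=0.9-\frac{0.4}{1+x_\beta}\in[0.43,0.72].$$
Set $\pi'_\beta=(1+x_\beta)/M$. Multiplying (4) by $w_g/M$ and summing over $g$ completes the proof. ∎

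**Proof of Theorem 1.** Take $|\mathcal B|=W$, $m=1$ and $n=\lfloor(W-1)/2\rfloor$. The first model is the base model with $\psi=0.5$. Let $P'_{\alpha^*}$ be the law of $\alpha^*$ when $\psi=\theta^-$. Then
$$P_{\alpha^*}=\tfrac12P'_{\alpha^*}+\tfrac12H_1.$$
In the second model, set $\psi=\theta^-$ and $\pi'_{\alpha^*}=1/(2M)$, and change the receivers by Lemma 2 with $w_1=1/2$. All other classes keep their proportions and laws.

The new proportions sum to one and satisfy Condition (6), so both models are $\Delta$-regular by Lemma 1. Item $y_1$ has the stated values, and $\|\mu-\mu'\|_1\le3r^n/(2M)$. The bound follows from (2).

The number of values of $y_1$ can be read from $S^0$ under any labeling. Also, the value $0.5$ is at distance $0.4$ from both $0.1$ and $0.9$. Recovering $S^0$, or estimating $\Theta$ with error below $0.2$, therefore identifies the model.

For the empty hierarchy, let $\mathcal B$ consist of the profiles with $k=\lfloor K/2\rfloor$ attributes. Keep only the frame items indexed by profiles with $k+1$ or $k-1$ attributes. A member of $\mathcal A^+$ is the coordinatewise maximum of the nonempty set of $(k+1)$-attribute profiles below it. Dually, a member of $\mathcal A^-$ is the minimum of the nonempty set of $(k-1)$-attribute profiles above it. Thus (F1) and (F2) still hold, and the proofs of Lemmas 1 and 2 apply unchanged. The test now has at most $3\cdot2W+2W=8W$ items. ∎

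**Proof of Theorem 2.** Let $\mathcal A_0$ and $\mathcal A_1$ be the two sets of permitted profiles. Then $\mathcal A_1=\mathcal A_0\cup\{\alpha^*\}$ with $\alpha^*=(0,1,0,\dots,0)$, and $|\mathcal A_1|=M$. As receivers, take the profiles with $\alpha_1=1$, $\alpha_2=0$ and exactly $\lfloor(K-2)/2\rfloor$ further attributes. Together with $\alpha^*$ they form an antichain. There are at least $2n^2$ receivers, so we may build the test on $\mathcal A_1$ with $m=n$.

For $\mathcal E_1$, use the base model with $\psi=\theta^0$. Applying (3) to the $y$-items gives
$$\Big\|P_{\alpha^*}-\sum_g\omega_{g,n}H_g\Big\|_1\le2r^n.$$
For $\mathcal E_0$, give $\alpha^*$ proportion zero and change the receivers by Lemma 2 with $w_g=\omega_{g,n}$. The proportions sum to one, and $\|\mu-\mu'\|_1\le5r^n/M$.

The model for $\mathcal E_0$ inherits Conditions (1), (2), (4) and (5) from Lemma 1. Condition (3) also holds, because $S_1$ separates $\alpha^*$ from each member of $\mathcal A_0$. Its positive proportions are at least $6/(7M)\ge1/(2(M-1))$.

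Each item has the same level sets on $\{0,1\}^K$ in the two models. They therefore share $Q$, $\Gamma$ and all equality constraints. The bound follows from (2). ∎

## S2 Proof for Theorem 3

Fix a $\Delta$-regular model. We center each response at its top level, a device used by Xu (2017) and Gu and Xu (2019). Let $X_j=\theta_{j,\mathbf 1}-R_j$, so that $|X_j|\le1$. The mean $x_{j,\alpha}=E_\alpha X_j$ is zero if $\Gamma_{j,\alpha}=1$, and lies in $[\Delta,1]$ otherwise.

For an item set $I$, let $P^I_\alpha$ be the marginal law on $I$ and define
$$\sigma(I)=\min\Big\{\Big\|\sum_{\alpha\in\mathcal A}c_\alpha P^I_\alpha\Big\|_1:\ \max_\alpha|c_\alpha|=1\Big\}.$$
This quantity is nondecreasing in $I$. It is a quantitative form of the full rank property studied by Gordon and Schulman (2021).

### S2.1 Conditioning

**Lemma 3.** *For $i=1,2$, we have $\sigma(S_i)\ge e^{-L_1}$.*

*Proof.* Add items of $S_i$ one at a time, each increasing the number of distinct columns (Bondy, 1972). This gives a set $S$ of at most $s$ items that separates all profiles of $\mathcal A$. The sets $Z_\alpha=\{j\in S:\Gamma_{j,\alpha}=0\}$ are then distinct.

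Let $\nu=\sum_\alpha c_\alpha P^S_\alpha$ and $d_\alpha=|c_\alpha|\prod_{j\in Z_\alpha}(x_{j,\alpha}/\Delta)\ge|c_\alpha|$. Integrate $\prod_{j\in Z_\alpha}(X_j/\Delta)$ against $\nu$. Class $\beta$ contributes zero unless $Z_\beta\supseteq Z_\alpha$, and it then contributes at most $d_\beta$ in absolute value. Hence
$$d_\alpha\le\Delta^{-s}\|\nu\|_1+\sum_{Z_\beta\supsetneq Z_\alpha}d_\beta .$$
By iteration, $d_\alpha$ is at most $\Delta^{-s}\|\nu\|_1$ times the number of strictly increasing chains of these sets that start at $Z_\alpha$. Such a chain is determined by the set of its at most $s$ later members. Their number is thus at most $\sum_{k\le s}\binom Mk\le(eM/s)^s$. ∎

For the bound in terms of width, we divide $S_3$ between $S_1$ and $S_2$. Let $\ell=\lceil2\log_2M\rceil+4$.

**Lemma 4.** *There are a partition $S_3=T_1\cup T_2$ and a partition of $\mathcal A$ into at most $W\ell$ chains with the following property. Any two members of one chain are separated by at least two items of $T_1$ and at least two items of $T_2$.*

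*Proof.* By Dilworth's (1950) theorem, $\mathcal A$ is a disjoint union of $W$ chains. For each consecutive pair in a chain, Conditions (2) and (4) provide an item of $S_3$ whose indicator changes from 0 to 1 at that step. By monotonicity, the items chosen along one chain are distinct.

Assign the items of $S_3$ to $T_1$ or $T_2$ independently and uniformly. There are at most $M$ windows of $\ell$ consecutive steps in the chains. The probability that some window has fewer than two items from one of the parts is at most $2M(\ell+1)2^{-\ell}<1$. Fix an assignment with no such window, and subdivide each chain by position modulo $\ell$. Two members of a resulting chain enclose a window, and every item of that window separates them. ∎

Put $I_i=S_i\cup T_i$, so that $I_1$ and $I_2$ partition the test.

We also need one function for each class. Fix $i\in\{1,2\}$ and $\alpha\in\mathcal A$. The set $\{\beta\in\mathcal A:\beta\not\preceq_{S_i}\alpha\}$ has at most $W$ minimal elements under $\preceq$. For each minimal element $\beta$, choose $j\in S_i$ with $\Gamma_{j,\beta}=1$ and $\Gamma_{j,\alpha}=0$. Let $D_\alpha$ be the set of chosen items, and let $f_\alpha=\prod_{j\in D_\alpha}X_j$. By monotonicity, every $\beta\not\preceq_{S_i}\alpha$ has $x_{j,\beta}=0$ for some $j\in D_\alpha$. Therefore
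$$E_\alpha f_\alpha\ge\Delta^{\min\{W,J\}},\qquad E_\beta f_\alpha=0\ \text{ unless }\beta\preceq_{S_i}\alpha.\tag{5}$$

**Lemma 5.** *For $i=1,2$ and every $j\in S_3$, we have $\sigma(I_i\setminus\{j\})\ge e^{-CL_2}$.*

*Proof.* Let $\varepsilon=\|\sum_\alpha c_\alpha P_\alpha^{I_i\setminus\{j\}}\|_1$. Number the classes so that $1=|c_1|\ge\dots\ge|c_M|$, and put $c_{M+1}=0$. Define
$$G_k=\Big(\prod_{p\le k}|c_p|\Big)^{1/k},\qquad\eta_k=\varepsilon+M|c_{k+1}|,\qquad\Lambda=\Delta^{-1}\big(\sqrt M\,\Delta^{-W}\big)^{W\ell}.$$
We first show that
$$G_k\le\Lambda\eta_k\qquad(1\le k\le M).\tag{6}$$

Let $\mathcal H$ consist of the first $k$ classes, and let $F=(E_\beta f_\alpha)_{\alpha,\beta\in\mathcal H}$. By (5), $F$ is triangular in a linear extension of $\preceq_{S_i}$. Thus $\det F\ge\Delta^{Wk}$.

Let $\mathcal C=\{\alpha_1\prec\dots\prec\alpha_t\}$ be a nonempty intersection of $\mathcal H$ with a chain from Lemma 4. For $p<t$, choose an item $j_p\in T_i\setminus\{j\}$ that separates $\alpha_p$ from $\alpha_{p+1}$, and put $g_p=X_{j_p}$. Put $g_t=1$. Consider the $k\times t$ matrix
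$$Y=(c_\beta E_\beta g_p)_{\beta\in\mathcal H,\ p\le t}.$$
We have $E_{\alpha_p}g_p\ge\Delta$, and $E_{\alpha_q}g_p=0$ for $q>p$. The rows of $Y$ indexed by $\mathcal C$ thus form a triangular matrix, with absolute determinant at least $\Delta^t\prod_{\beta\in\mathcal C}|c_\beta|$.

The functions $f_\alpha$ and $g_p$ use disjoint items, so
$$(FY)_{\alpha,p}=\sum_{\beta\in\mathcal H}c_\beta E_\beta(f_\alpha g_p).$$
The corresponding sum over all classes has absolute value at most $\varepsilon$. Every entry of $FY$ is therefore at most $\eta_k$ in absolute value.

Form $\tilde Y$ from the $k\times k$ identity matrix by replacing the columns indexed by $\mathcal C$ with the columns of $Y$. Up to sign, its determinant is that of the triangular matrix above. Hadamard's inequality for the columns of $F\tilde Y$ gives
$$\Delta^{Wk}\,\Delta^t\prod_{\beta\in\mathcal C}|c_\beta|\ \le\ |\det(F\tilde Y)|\ \le\ M^{k/2}\eta_k^t .$$
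The sets $\mathcal C$ partition $\mathcal H$, and there are at most $W\ell$ of them. Multiplying these inequalities and taking the $k$th root proves (6).

Now let $k$ be the first index with $|c_{k+1}|\le G_k/(2M\Lambda)$. It exists because $c_{M+1}=0$. By (6), $\varepsilon\ge G_k/(2\Lambda)$. For $p<k$, the choice of $k$ gives $G_{p+1}\ge G_p(2M\Lambda)^{-1/(p+1)}$. Since $G_1=1$, we obtain $G_k\ge(2M\Lambda)^{-\log M}$. Hence
$$\varepsilon\ge(2M\Lambda)^{-1-\log M}\ge e^{-CL_2}.\qquad∎$$

### S2.2 Proof of Part (a)

By Lemmas 3 and 5, we can take $\sigma=e^{-CL}$ such that $\sigma(I_i\setminus\{j\})\ge\sigma$ for $i=1,2$ and all $j\in S_3$. By enlarging $C$, we may also assume $\sigma\le\min\{1/(2M),\Delta^{\min\{W,J\}}\}$. The set $S_3$ is nonempty, because $\mathbf 0$ and $\mathbf 1$ are comparable.

If $\sigma(I)\ge\sigma$, the map $\sum_\gamma c_\gamma P^I_\gamma\mapsto c_\alpha$ is a linear functional of norm at most $1/\sigma$. By the Hahn–Banach theorem, it is represented by a function $u_\alpha$ of the responses in $I$ with
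$$|u_\alpha|\le1/\sigma,\qquad E_\gamma u_\alpha=\mathbb I(\gamma=\alpha).$$
We call these *dual functions on $I$*.

Write $x\approx y$ if $|x-y|\le\varepsilon\sigma^{-C'}$ for an absolute constant $C'$, entrywise for matrices. This relation is preserved by sums of $M$ terms and by multiplication by numbers bounded by a fixed power of $1/\sigma$. We use a bounded number of such operations. We assume $\varepsilon\le\sigma^{C_0}$, where the absolute constant $C_0$ is sufficiently large compared with the resulting exponents.

Write $\mu'=\sum_{\beta=1}^M\pi'_\beta P'_\beta$, adding classes of weight zero if necessary. Let $E'_\beta$ denote expectation under $P'_\beta$. Let $\Pi$ and $\Pi'$ be the diagonal matrices of proportions. Steps 1 and 2 below adapt the simultaneous diagonalization argument of Leurgans, Ross and Abel (1993).

**Step 1: each new class is nearly a combination of true classes.** Fix dual functions $u_\alpha$ on $I_1$, and let $U_{\alpha\beta}=E'_\beta u_\alpha$. Given $j\in S_3$, take dual functions $v_\alpha$ on $I_2\setminus\{j\}$, and let $V_{\alpha\beta}=E'_\beta v_\alpha$. Integrating $u_\alpha v_\gamma$ against $\mu$ and $\mu'$ gives
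$$B:=U\Pi'V^\top\approx\Pi .$$
Since $\pi_\alpha\ge\sigma$, the Neumann series shows that $B$ is invertible and that $\Pi B^{-1}\approx\mathrm{Id}$. Thus $U$, $\Pi'$ and $V$ are invertible. In particular, all $M$ weights $\pi'_\beta$ are positive. The matrices $U^{-1}=\Pi'V^\top B^{-1}$ and $(\Pi'V^\top)^{-1}=B^{-1}U$ have entries bounded by a fixed power of $1/\sigma$.

Let $h$ depend only on the items in $I_1\cup\{j\}$, with $|h|\le1/\sigma$. Integrating $hv_\gamma$ gives the relation $(E'_\beta h)_\beta\,\Pi'V^\top\approx(E_\alpha h)_\alpha\,\Pi$ between row vectors. Multiplying on the right by $B^{-1}U$, we obtain
$$E'_\beta h\approx\sum_\alpha U_{\alpha\beta}E_\alpha h.\tag{7}$$
The matrix $U$ does not depend on $j$.

**Step 2: eliminating classes that $S_3$ separates.** Fix $\beta$. Taking $h=1$ in (7) shows that some $\alpha$ has $|U_{\alpha\beta}|\ge1/(2M)$. Fix this $\alpha$.

For $j\in S_3$, let $\tilde u_\gamma$ be dual functions on $I_1\setminus\{j\}$. Apply (7) to $\tilde u_\gamma$ and to $\tilde u_\gamma R_j$. Because $P'_\beta$ is a product law, this gives
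$$U_{\gamma\beta}(\theta'_{j,\beta}-\theta_{j,\gamma})\approx0\qquad\text{for all }\gamma\in\mathcal A.$$
The case $\gamma=\alpha$ gives $\theta'_{j,\beta}\approx\theta_{j,\alpha}$. If $j$ separates $\gamma$ from $\alpha$, then $|\theta_{j,\gamma}-\theta_{j,\alpha}|\ge\Delta$, and so $U_{\gamma\beta}\approx0$.

**Step 3: eliminating the remaining classes.** Let $\mathcal D$ be the set of classes with the same column as $\alpha$ on $S_3$. By Condition (2), its members are pairwise incomparable under $\preceq_{S_1}$. Use the functions $f_\gamma$ built on $S_1$. By (5), (7) and Step 2,
$$E'_\beta f_\gamma\approx U_{\gamma\beta}\,E_\gamma f_\gamma\qquad(\gamma\in\mathcal D).$$
For $\gamma\in\mathcal D\setminus\{\alpha\}$, put $f=\prod_{j\in D_\alpha\cup D_\gamma}X_j$. Every member of $\mathcal D$ differs from at least one of $\alpha$ and $\gamma$, so $f$ has mean zero in all these classes. Hence $E'_\beta f\approx0$.

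Since $P'_\beta$ is a product law and $|X_j|\le1$,
$$|E'_\beta f_\alpha\cdot E'_\beta f_\gamma|=|E'_\beta f|\prod_{j\in D_\alpha\cap D_\gamma}|E'_\beta X_j|\approx0 .$$
Thus $U_{\alpha\beta}U_{\gamma\beta}\,E_\alpha f_\alpha\,E_\gamma f_\gamma\approx0$. Each of $|U_{\alpha\beta}|$, $E_\alpha f_\alpha$ and $E_\gamma f_\gamma$ is at least $\sigma$, so $U_{\gamma\beta}\approx0$. Since $\sum_\gamma U_{\gamma\beta}\approx1$, column $\beta$ of $U$ is $\approx$ the coordinate vector of $\alpha$.

**Step 4: matching the parameters.** The bound on $U^{-1}$ prevents two columns from being $\approx$ the same coordinate vector. After relabeling, $U\approx\mathrm{Id}$. Integrating $u_\alpha$ against $\mu$ and $\mu'$ gives $\pi'_\alpha\approx\pi_\alpha$.

For $j\in I_1$, taking $h=R_j$ in (7) gives $\theta'_{j,\alpha}\approx\theta_{j,\alpha}$. For $j\in I_2$, integrating $u_\alpha R_j$ gives $\pi'_\alpha\theta'_{j,\alpha}\approx\pi_\alpha\theta_{j,\alpha}$, and the same conclusion follows. ∎

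### S2.3 Proof of Part (b)

The quantity $L$ is nondecreasing in $M$ and $W$. Let $\varepsilon_0=e^{-C_1L}$ for a large absolute constant $C_1$, and consider two models in the stated class whose laws are within $\varepsilon_0$ in $\ell_1$. Apply part (a), taking as the first model one with at least as many classes as the other. The two models then have equally many classes, and after relabeling their item parameters are within $\Delta/3$. Both satisfy Condition (5), so they have the same ties and the same indicator columns. If the full $\Gamma$ is known, Condition (3) identifies $\mathcal A$ from those columns.

It remains to select a model in the class whose law is within $\varepsilon_0$ of $\mu$. Changing every parameter by at most $\delta$ changes the law by at most $(M+2J)\delta$ in $\ell_1$. For each possible number of classes, divide the parameter space into cubes of side $\delta=\varepsilon_0/(6M+12J)$. Choose one model of the class from each cube that contains one. The resulting family $\mathcal F$ is an $\varepsilon_0/6$-net, with
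$$\log|\mathcal F|\le\log M+M(J+1)\log(1+1/\delta).$$

The minimum distance estimator of Yatracos (1985) selects $\hat\mu\in\mathcal F$ with
$$\|\hat\mu-\mu\|_1\le3\min_{\nu\in\mathcal F}\|\nu-\mu\|_1+4D_N;$$
see Devroye and Lugosi (2001, Chapter 6). Here $D_N$ is the largest difference between empirical and true probabilities over a fixed collection of at most $|\mathcal F|^2$ events. By Hoeffding's inequality, $D_N\le\varepsilon_0/8$ with probability at least $3/4$ once $N\ge32\varepsilon_0^{-2}\log(8|\mathcal F|^2)$. Since $\log M=O(L)$, this threshold is at most $J^2e^{CL}$. ∎

## S3 Proof for Corollary 1

The lower bounds follow from Theorem 1, since $\lfloor(W-1)/2\rfloor\ge W/4$ for $W\ge3$ and $\log(0.8/\Delta)\ge0.9\log(1/\Delta)$.

For $J=3M$, we have $L_1=M\log(e/\Delta)$ and $L_2\le CW^2\log^3M\,\log(1/\Delta)$. For the empty hierarchy with $J=8W$, we have $W\le s\le8W$ and $M/W\le K+1$, so $L_1\le CW\log(K/\Delta)$. In both cases $\log J=O(L)$, and Theorem 3(b) gives the upper bounds. ∎
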